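# A Short Proof That Entailment in Probability Is Depth Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamber (1996) defined two nonmonotonic entailment relations for finite sets of thresholded generalizations in a finite propositional language. *Entailment in probability* asks whether a conclusion holds in nearly every probability model of the premises. *Depth entailment* asks whether it holds in one minimal integer ranking. His main theorem says that the two relations coincide. A short, self-contained proof is given here, covering infinite strengths, antecedents of probability zero, and inconsistent premises. The proof has three steps. Rounding logarithms bounds every model from above. One explicit model attains that bound up to constant factors. Shrinking the set of models toward that one shows that nearly every model does so too. Bamber's characterization by degree of rarity and his decision procedure are derived afterward.

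## 1 INTRODUCTION

### 1.1 TWO WAYS OF REASONING WITH GENERALIZATIONS

A *thresholded generalization* $\alpha\Rightarrow^k\beta$ says that, among objects with property $\alpha$, the proportion lacking property $\beta$ is at most of order $\delta^k$, where $\delta$ is small. For example, let $\alpha,\beta,\gamma$ be distinct primitive properties and consider the premises:

(i) $\alpha\Rightarrow^2\gamma$.

(ii) $\beta\Rightarrow^1\neg\gamma$.

What should be expected of an object that has both $\alpha$ and $\beta$?

One way to answer is to draw a probability function at random from those that obey (i) and (ii), and to see what it typically says. Another is to give each kind of object the smallest integer *depth* that the premises allow, greater depth meaning greater rarity. Here $\alpha\wedge\beta\wedge\gamma$ gets depth 1 and $\alpha\wedge\beta\wedge\neg\gamma$ gets depth 2. So the second method yields:

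(iii) $\alpha\wedge\beta\Rightarrow^1\gamma$.

The first method has a probabilistic justification. The second, which is essentially the System-$Z^+$ of Goldszmidt and Pearl (1991), is a finite calculation. Theorem 27 of Bamber (1996) says that they always agree.

### 1.2 WHY THEY AGREE

Why should a random model follow the *smallest* depths? The smallest depths describe the largest probabilities that the premises permit. A single model makes all of these probabilities large at once. And a uniform random point of a convex set of models is, with high probability, at least a fixed fraction of any given point of that set in every coordinate. Each of these three statements takes a few lines to prove.

## 2 SYNTAX AND SEMANTICS

The notions in this section are those of Bamber (1996), with lighter notation.

Let $\mathcal L$ be a propositional language with $r$ primitive propositions. Its members are called *properties*, and $t$ and $f$ denote a tautology and a contradiction. An *atom* is a conjunction containing each primitive proposition or its negation. Let $n=2^r$ be the number of atoms. The atoms *of* a property $\rho$ are those that entail $\rho$.

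In a thresholded generalization $\alpha\Rightarrow^k\beta$, the strength $k$ is a positive integer or $\infty$. The conventions are that $x^\infty=0$ for every $x>0$, that a sum with an infinite term is $\infty$, and that $\infty\ge\infty$. The phrase *for small $\delta$* means for all $\delta$ in some interval $(0,\Delta]$. The set of premises is always

$$\mathcal A=\{\alpha_1\Rightarrow^{k_1}\beta_1,\ldots,\alpha_m\Rightarrow^{k_m}\beta_m\},\qquad m\ge0.$$

### 2.1 MODELS

A *model* is a probability function $\pi$ on $\mathcal L$. It is identified with the vector in $\mathbb R^n$ of its values on atoms. When $\pi(\alpha)=0$, the conditional probability $\pi(\beta|\alpha)$ is taken to be 1.

**Definition 1** *Given a vector $\vec\Psi=(\psi_1,\ldots,\psi_m)$ of positive numbers and $\delta>0$, let $K=K_{\vec\Psi,\delta}$ be the set of models such that $1-\pi(\beta_i|\alpha_i)\le\psi_i\delta^{k_i}$ for every $i$. Call $\mathcal A$* consistent *if $K$ is nonempty for all $\vec\Psi$ and $\delta$. Call it* inconsistent *if, for every $\vec\Psi$, the set $K$ is empty for small $\delta$.*

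Corollary 9 will show that one of these two cases always holds. Whether or not $\pi(\alpha_i)=0$, the $i$th condition defining $K$ is equivalent to

$$\pi(\alpha_i\wedge\neg\beta_i)\le\psi_i\delta^{k_i}\,\pi(\alpha_i).\tag{1}$$

These inequalities are linear, so $K$ is a convex polytope.

### 2.2 ENTAILMENT IN PROBABILITY

When $K$ is nonempty, let $\Pi$ be a random model distributed uniformly on $K$. Volume is measured in the affine hull of $K$. If $K$ is a single point, then $\Pi$ is that point.

**Definition 2** *Write $\mathcal A\models_p\gamma\Rightarrow^j\zeta$ if either* **(a)** *or* **(b)** *holds.*

**(a)** *$\mathcal A$ is consistent and, for every $\vec\Psi$, the exception rate $1-\Pi(\zeta|\gamma)$ is $O_p(\delta^j)$. That is, for every $\vec\Psi$ and every $\eta\in(0,1)$, there is a $\psi>0$ such that, for small $\delta$,*

$$\Pr[\,1-\Pi(\zeta|\gamma)\le\psi\delta^j\,]\ge1-\eta.\tag{2}$$

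**(b)** *$\mathcal A$ is inconsistent.*

### 2.3 DEPTH ENTAILMENT

**Definition 3** *A* depth function *is a map $d:\mathcal L\to\{0,1,\ldots,\infty\}$ such that $d(\rho)$ is the minimum of $d$ over the atoms of $\rho$, the empty minimum being $\infty$. It* satisfies *$\gamma\Rightarrow^j\zeta$ if*

$$d(\gamma\wedge\neg\zeta)\ge d(\gamma)+j.$$

*It satisfies $\mathcal A$ if it satisfies each premise.*

Bamber requires instead that $d$ reverse entailment, turn disjunctions into minima, and send $f$ to $\infty$. This is the same requirement, since every property is equivalent to the disjunction of its atoms.

**Proposition/Definition 4** *There is a pointwise least depth function satisfying $\mathcal A$. It is denoted $d_{\mathcal A}$.*

*Proof.* The constant function $\infty$ satisfies $\mathcal A$. Let $d_{\mathcal A}$ be the pointwise minimum of all depth functions $d$ that do. It is a depth function because minima commute. Each such $d$ has $d(\alpha_i\wedge\neg\beta_i)\ge d(\alpha_i)+k_i\ge d_{\mathcal A}(\alpha_i)+k_i$. Minimizing over $d$ shows that $d_{\mathcal A}$ satisfies $\mathcal A$. ∎

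**Definition 5** *Write $\mathcal A\models_d\gamma\Rightarrow^j\zeta$ if $d_{\mathcal A}$ satisfies $\gamma\Rightarrow^j\zeta$.*

### 2.4 GOALS

The main goal is to prove, directly from these definitions, that $\models_p$ and $\models_d$ coincide (Theorem 11). That proof runs from Section 3 through Section 4.2. A second goal is to recover Bamber's results on degree of rarity (Section 4.3) and his decision procedure (Section 5). Neither is used in proving Theorem 11.

## 3 MODELS AND DEPTHS

**Notation 6** *Given $\vec\Psi$, put*

$$C=n\cdot\max\{1,\psi_1,\ldots,\psi_m,\psi_1^{-1},\ldots,\psi_m^{-1}\}.$$

Since $k_i\ge1$,

$$n\psi_i\delta^{k_i}\le(C\delta)^{k_i}\qquad\text{and}\qquad n(\delta/C)^{k_i}\le\psi_i\delta^{k_i}.\tag{3}$$

(If $k_i=\infty$, all four quantities are zero.) Thus, changing the base from $\delta$ to $C\delta$ or $\delta/C$ absorbs both the parameter $\psi_i$ and the factor $n$ by which a sum over atoms can exceed its largest term.

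### 3.1 FROM A MODEL TO A DEPTH FUNCTION

**Proposition 7** *If $\delta<1/C$, then every $\pi\in K$ satisfies*

$$\pi(\rho)\le n\,(C\delta)^{d_{\mathcal A}(\rho)}\quad\text{for all }\rho\in\mathcal L.$$

*Proof.* Put $\varepsilon=C\delta<1$. Let $\hat\pi(\rho)$ be the largest probability of an atom of $\rho$, or $0$ if there is none. Then $\hat\pi\le\pi\le n\hat\pi$, so Eqs. 1 and 3 give

$$\hat\pi(\alpha_i\wedge\neg\beta_i)\le\varepsilon^{k_i}\,\hat\pi(\alpha_i).\tag{4}$$

Define $d(\rho)=\lfloor\log_\varepsilon\hat\pi(\rho)\rfloor$, with value $\infty$ when $\hat\pi(\rho)=0$. Since $\log_\varepsilon$ is decreasing and non-negative on $[0,1]$, this is a depth function. Since $k_i$ is an integer or $\infty$, taking logarithms in Eq. 4 and rounding down gives $d(\alpha_i\wedge\neg\beta_i)\ge d(\alpha_i)+k_i$. Hence $d\ge d_{\mathcal A}$ by minimality, and $\hat\pi(\rho)\le\varepsilon^{d(\rho)}\le\varepsilon^{d_{\mathcal A}(\rho)}$. ∎

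### 3.2 FROM A DEPTH FUNCTION TO A MODEL

**Proposition 8** *If $\delta<1/C$ and $d_{\mathcal A}(t)<\infty$, then some $\pi_0\in K$ satisfies*

$$\pi_0(\rho)\ge\frac1n\,(\delta/C)^{d_{\mathcal A}(\rho)}\quad\text{for all }\rho\in\mathcal L.$$

*Proof.* Put $\varepsilon=\delta/C<1$. Give each atom $a$ the weight $\varepsilon^{d_{\mathcal A}(a)}$, and let $w(\rho)$ be the total weight of the atoms of $\rho$. Then $\varepsilon^{d_{\mathcal A}(\rho)}\le w(\rho)\le n\varepsilon^{d_{\mathcal A}(\rho)}$. In particular, $0<w(t)\le n$. Because $d_{\mathcal A}$ satisfies $\mathcal A$, Eq. 3 gives

$$w(\alpha_i\wedge\neg\beta_i)\le n\,\varepsilon^{k_i}\varepsilon^{d_{\mathcal A}(\alpha_i)}\le\psi_i\delta^{k_i}\,w(\alpha_i).$$

So $\pi_0=w/w(t)$ satisfies Eq. 1 and the stated bound. ∎

### 3.3 CONSISTENCY

**Corollary 9** *$\mathcal A$ is consistent if $d_{\mathcal A}(t)<\infty$ and inconsistent if $d_{\mathcal A}(t)=\infty$.*

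*Proof.* In the first case, $K$ is nonempty for small $\delta$ by Proposition 8, and it can only grow as $\delta$ increases. In the second case, if $\delta<1/C$, any $\pi\in K$ would have $\pi(t)=0$ by Proposition 7. ∎

## 4 NONMONOTONIC ENTAILMENT

### 4.1 FROM ONE MODEL TO NEARLY EVERY MODEL

**Proposition 10** *Let $\pi_0\in K$ and $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$\Pi(\rho)\ge\frac\eta n\,\pi_0(\rho)\quad\text{for all }\rho\in\mathcal L.$$

*Proof.* Put $s=\eta/n$. Every member of the set $s\pi_0+(1-s)K$ is at least $s\pi_0$ in each coordinate. By convexity, this set lies in $K$. Being a copy of $K$ scaled by $1-s$, it has probability $(1-s)^{\dim K}\ge1-ns=1-\eta$. ∎

### 4.2 THE TWO RELATIONS COINCIDE

**Theorem 11 (Bamber, 1996, Theorem 27)** *For every finite set of premises $\mathcal A$, all $\gamma,\zeta\in\mathcal L$, and every $j\in\{1,2,\ldots,\infty\}$,*

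$$\mathcal A\models_p\gamma\Rightarrow^j\zeta\quad\text{if and only if}\quad\mathcal A\models_d\gamma\Rightarrow^j\zeta.$$

*Proof.* Put $u=d_{\mathcal A}(\gamma\wedge\neg\zeta)$ and $v=d_{\mathcal A}(\gamma)$, so that $d_{\mathcal A}(t)\le v\le u$. Depth entailment means that $u\ge v+j$.

First, suppose that $u=\infty$. Then depth entailment holds. By Proposition 7, if $\delta<1/C$, every $\pi\in K$ has $\pi(\gamma\wedge\neg\zeta)=0$ and hence $1-\pi(\zeta|\gamma)=0$. So Definition 2(a) holds if $\mathcal A$ is consistent, and Definition 2(b) holds otherwise.

Second, suppose that $u<\infty$. Then $v$ is finite, and $\mathcal A$ is consistent by Corollary 9. Take any $\vec\Psi$, any $\eta\in(0,1)$, and any $\delta<1/C$. By Propositions 7, 8 and 10, with probability at least $1-\eta$,

$$\frac{\eta}{n^2}\,(\delta/C)^{d_{\mathcal A}(\rho)}\le\Pi(\rho)\le n\,(C\delta)^{d_{\mathcal A}(\rho)}\quad\text{for all }\rho\in\mathcal L.\tag{5}$$

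On this event $\Pi(\gamma)>0$, so $1-\Pi(\zeta|\gamma)=\Pi(\gamma\wedge\neg\zeta)/\Pi(\gamma)$. Put $B=n^3C^{u+v}/\eta$, which does not depend on $\delta$. Dividing the bounds in Eq. 5 gives

$$\Pr\big[\,B^{-1}\delta^{u-v}\le1-\Pi(\zeta|\gamma)\le B\,\delta^{u-v}\,\big]\ge1-\eta.\tag{6}$$

If $u-v\ge j$, then Eq. 2 holds with $\psi=B$.

If $u-v<j$, which includes the case $j=\infty$, take $\eta=1/3$. For any $\psi>0$, the inequality $\psi\delta^j<B^{-1}\delta^{u-v}$ holds for small $\delta$. By Eq. 6, the probability in Eq. 2 is then at most $1/3$, whereas Eq. 2 requires at least $2/3$. So entailment in probability fails. ∎

### 4.3 DEGREE OF RARITY

Bamber's *degree of rarity* $r^\circ_{\mathcal A}(\rho)$ is defined through his monotonic relation of entailment with certainty. Written out, it is as follows.

**Definition 12** *If $\mathcal A$ is consistent, $r^\circ_{\mathcal A}(\rho)$ is the largest $k\in\{0,1,\ldots,\infty\}$ such that, for every $\vec\Psi$, $\max_{\pi\in K}\pi(\rho)=O(\delta^k)$ as $\delta\to0$. If $\mathcal A$ is inconsistent, $r^\circ_{\mathcal A}(\rho)=\infty$.*

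**Corollary 13 (Bamber, 1996, Proposition 26 and Theorem 19)** *$r^\circ_{\mathcal A}=d_{\mathcal A}$. Hence $\mathcal A\models_p\gamma\Rightarrow^j\zeta$ exactly when $r^\circ_{\mathcal A}(\gamma\wedge\neg\zeta)\ge r^\circ_{\mathcal A}(\gamma)+j$.*

*Proof.* If $\mathcal A$ is inconsistent, both functions are identically $\infty$. Otherwise, Propositions 7 and 8 place $\max_{\pi\in K}\pi(\rho)$ between two positive constant multiples of $\delta^{d_{\mathcal A}(\rho)}$ for small $\delta$. So this maximum is $O(\delta^k)$ exactly when $k\le d_{\mathcal A}(\rho)$. The second assertion follows from Theorem 11. ∎

## 5 DECISION PROCEDURE

To apply Theorem 11, one must compute $d_{\mathcal A}$. Bamber's procedure for doing so (his items 23–25) is verified here for completeness.

**Definition 14** *Put $\xi(h)=t$ for $h=0,-1,\ldots,-\infty$. For a positive integer $h$, let $\xi(h)$ be the disjunction of those $\alpha_i\wedge\neg\beta_i$ for which $\alpha_i\models\xi(h-k_i)$, the empty disjunction being $f$. Let $\bar k$ be the largest finite $k_i$, or $1$ if there is none.*

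**Proposition 15**

**(a)** *For every $h<\infty$, $\rho\models\xi(h)$ if and only if $d_{\mathcal A}(\rho)\ge h$.*

**(b)** *There is an integer $D\ge0$ such that $\xi(D)$ and $\xi(D+\bar k)$ are equivalent. For any such $D$, $\rho\models\xi(D)$ if and only if $d_{\mathcal A}(\rho)=\infty$.*

*Proof.* Every atom $a$ satisfies

$$d_{\mathcal A}(a)=\max\big(\{0\}\cup\{d_{\mathcal A}(\alpha_i)+k_i:\ a\models\alpha_i\wedge\neg\beta_i\}\big).\tag{7}$$

To see this, let $d$ be the depth function whose values on atoms are given by the right side. Since $d_{\mathcal A}$ satisfies $\mathcal A$, we have $d\le d_{\mathcal A}$. Then $d(\alpha_i\wedge\neg\beta_i)\ge d_{\mathcal A}(\alpha_i)+k_i\ge d(\alpha_i)+k_i$, so $d=d_{\mathcal A}$ by minimality.

(a) The claim is trivial for $h\le0$. For $h>0$, induction shows that an atom $a$ entails $\xi(h)$ exactly when it entails some $\alpha_i\wedge\neg\beta_i$ with $d_{\mathcal A}(\alpha_i)+k_i\ge h$. By Eq. 7, this means that $d_{\mathcal A}(a)\ge h$. Apply this to each atom of $\rho$.

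(b) By (a), the equivalence says that no atom has depth in $[D,D+\bar k)$. This holds for large $D$, as there are finitely many atoms. Given such a $D$, suppose that some atom has finite depth at least $D$, and let $h$ be the least such depth. Then $h\ge D+\bar k>0$, and Eq. 7 gives $h=d_{\mathcal A}(\alpha_i)+k_i$ for some $i$ with $1\le k_i\le\bar k$. So an atom of $\alpha_i$ has depth in $[D,h)$, a contradiction. Thus every depth that is at least $D$ is infinite, and (a) completes the proof. ∎

One therefore computes $\xi(0),\xi(1),\ldots$ until a suitable $D$ appears, reads off $d_{\mathcal A}(\gamma\wedge\neg\zeta)$ and $d_{\mathcal A}(\gamma)$, and compares them as in Definition 3.

## 6 RELATION TO EARLIER WORK

The results reproved here are Bamber's. His 1996 paper omits proofs but describes their route. Entailment in probability is first converted into a statement about the support function of the polytope $K$. This yields the characterization by degree of rarity. Degree of rarity is then identified with exception depth, after the recursion of Definition 14 has been developed.

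Bamber (2000) gives a journal-length treatment under the name *entailment with near surety*. Bamber and Goodman (2001) and Bamber, Goodman and Nguyen (2005) study a version in which the relative sizes of the thresholds are unknown. The last paper characterizes that version through upper envelopes of probability measures and of possibility measures. This is a close antecedent of Section 3, since $\hat\pi$ is an unnormalized possibility measure.[^1]

The individual devices also have precedents. Least admissible rankings are the basis of System-$Z^+$ (Goldszmidt & Pearl, 1991). Reading a rank as an exponent of a small number, as in Proposition 8, is standard (Spohn, 1988; Goldszmidt & Pearl, 1992; Lehmann & Magidor, 1992), and models built from such powers go back to Adams (1966). The scaling argument in Proposition 10 is folklore in convex geometry.

Replacing sums by maxima and taking logarithms is the basic device of tropical geometry. Allamigeon, Benchimol, Gaubert and Joswig (2018) and Allamigeon, Aznag, Gaubert and Hamdi (2020) show that certain central points of parametric polyhedra converge, on a logarithmic scale, to the coordinatewise greatest point of a limiting set. Eq. 5 is a similar phenomenon for a random point. A logarithmic limit alone would not prove Theorem 11, since it does not distinguish $\delta^j$ from $\delta^j\log(1/\delta)$.

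### 6.1 WHAT IS SIMPLER IN THIS PROOF?

There are three simplifications.

First, the support function is not needed. One explicit model, together with one scaled copy of $K$, supplies the lower bounds for all properties at once. The only geometric facts used are that $K$ is convex and that volume scales by a power. The faces and the exact dimension of $K$ never have to be determined.

Second, the upper bound needs no analysis of the premises level by level. After the change of base in Eq. 3, each individual model rounds to a depth function that satisfies the premises exactly. The bound is then just the minimality of $d_{\mathcal A}$. So the proof of Theorem 11 uses no induction, compactness argument, or linear programming duality.

Third, no intermediate entailment relation is needed. Entailment with certainty and degree of rarity play no part, and the characterization by degree of rarity, which is the key step of the original route, becomes a corollary.

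The shorter argument also gives explicit constants: Eqs. 5 and 6 hold for every $\delta<1/C$.

[^1]: The comparison in Section 6.1 is with the route described in Bamber (1996). The full texts of the three later papers were not available to me, so no priority over them is claimed for any single step.
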